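# The Limits of Convex Partitions in Moment Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dworczak and Kolotilin prove that the optimal signal in moment persuasion is a convex partition when the prior has a density and the objective is smooth with no bitangent. We determine how far this result can be improved. For a $C^2$ objective, it suffices to exclude *bridges*: bitangents whose two ends have matching concave directions. Conversely, from any strict bridge we construct an open set of prior densities for which no convex partition is optimal. On an open and dense set of smooth objectives, these results give a necessary and sufficient condition. In two or more dimensions, the condition holds for an open set of $C^3$ objectives that have bitangents.

On the same open and dense set, convex partitions lose value for some prior exactly when a strict bridge is concave in every direction at its ends. For any continuous objective that is convex in one fixed direction, finite convex partitions approach the optimal value under every density, although they need not attain it.

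## 1 Introduction

Dworczak and Martini (2019) identify the objectives for which a Sender who cares about a one-dimensional posterior mean can always use an interval partition. Dworczak and Kolotilin (2024, henceforth DK), improving on Malamud and Schrimpf (2021), take the question to $N$ dimensions, where intervals become convex sets. Their obstruction is a *bitangent*: two points with a common tangent plane that lies above the objective along a slightly longer segment. If the objective is smooth with no bitangent and the prior has a density, the optimal signal is unique and is a convex partition.

DK also prove a converse, but the prior they construct lives on a line segment. When $N\ge2$, that prior has no density, so the converse leaves room to improve the theorem.

This paper makes the improvement and shows where it must stop (Section 3). A bitangent matters only if it is a *bridge*, meaning that the Hessians at its ends are concave on a common subspace that contains the segment and is as large as possible for both. Every strict bridge, in turn, makes all convex partitions suboptimal on an open set of priors.

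Suboptimality need not entail a loss of value (Section 4). If overlapping pools occupy a thin region, the thin direction can serve as a randomization device, and convex cells can imitate them. For an open and dense set of smooth objectives, we obtain the following classification (Section 5). The *index* of a strict bridge is its number of concave directions.

| Strict bridges | Convex partitions under priors with a density |
|---|---|
| None | Uniquely optimal for every prior |
| Some, all of index below $N$ | Approach the value for every prior, but fail to attain it on an open set of priors |
| Some of index $N$ | Bounded away from the value on an open set of priors |

The middle case cannot occur in one dimension. It does occur when a Sender publicly addresses two audiences with S-shaped payoffs (Section 6).

A related literature describes the extreme points of the feasible set (Kleiner, Moldovanu, and Strack, 2021; Arieli et al., 2023; Kleiner et al., 2025; Wang, 2026) or bounds the worst-case performance of convex partitions (Chen et al., 2026). We ask instead which objectives make convex partitions sufficient. Closer comparisons follow the individual results.

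## 2 Model

Let $X\subset\mathbb R^N$ be compact and convex with non-empty interior, and let the objective $v:X\to\mathbb R$ be continuous. Throughout, a *prior* is a probability measure on $X$ **with a Lebesgue density**, which may vanish on part of $X$. Priors carry the total variation distance. Every non-empty open set of priors therefore contains smooth, strictly positive densities.

A *signal* for the prior $\mu$ is a joint law $\pi$ of a mean $x$ and a state $\omega$ such that $\omega\sim\mu$ and $\mathbb E[\omega|x]=x$. Writing $\pi_X$ for the law of $x$, the value is
$$\widehat V(\mu)=\max_\pi\int v\,d\pi_X .$$
A signal is *convex-partitional* if $x=\chi(\omega)$ almost surely, for a map $\chi:X\to X$ with convex level sets. Revealing the cell of a finite convex partition is an example.

The *pool* of $x$ is the relative interior of the convex hull of the posterior's support:
$$P_x=\operatorname{ri}\operatorname{conv}\operatorname{supp}\pi(\cdot|x).$$
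A signal has *$m$ overlapping pools* if every set of full $\pi_X$-measure contains $m$ distinct means whose pools share a point. A convex-partitional signal cannot have two overlapping pools. Indeed, for almost every $x$, the set $\chi^{-1}(x)$ contains a dense convex subset of $\operatorname{conv}\operatorname{supp}\pi(\cdot|x)$, and hence contains $P_x$.

A *price* for $\mu$ is a convex Lipschitz function $p\ge v$ on $X$ with $\int p\,d\mu=\widehat V(\mu)$. Theorems 4 and 5 of DK show that, if $v$ is $L$-Lipschitz, then $\widehat V$ is weakly continuous and every full-support prior has an $L$-Lipschitz price. Mixing with the uniform distribution and applying Arzelà–Ascoli gives a price for every prior. Continuity of $\widehat V$ extends to continuous $v$ by uniform approximation.

We write $C^r(X)$ for restrictions of $C^r$ functions to $X$, with uniform convergence of derivatives up to order $r$. The tangent plane of $v$ at $x$ is $\ell_x(\omega)=v(x)+\nabla v(x)\cdot(\omega-x)$. For a symmetric matrix $A$, let $A[h]=h^{\mathsf T}Ah$. The Lebesgue measure of a set $R$ is $|R|$.

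## 3 Optimality of convex partitions

In this section, $v\in C^2(X)$.

### 3.1 A weaker sufficient condition

**Definition 1.** Distinct interior points $x,y$ form a *bitangent* if $\ell_x=\ell_y$ and $v\le\ell_x$ on an open segment containing both. The bitangent is a *bridge* if there is a linear subspace $E\ni y-x$ such that each of $\nabla^2v(x)$ and $\nabla^2v(y)$

- is negative semidefinite on $E$, and
- has at most $\dim E$ negative eigenvalues.

**Theorem 1 (Sufficiency).** *If $v\in C^2(X)$ has no bridge, then for every prior the optimal signal is unique and convex-partitional.*

*Proof.* See Appendix A.2.

Theorem B.2 of DK, the sharper form of their Theorem 7, reaches this conclusion for $C^1$ objectives by excluding all bitangents. In one dimension every bitangent is a bridge. In the plane, a bitangent joining a nondegenerate peak of $v-\ell_x$ to a nondegenerate saddle is not.

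Intuitively, states pooled into the saddle must lie on a line, because the Sender wants to reveal the other direction. A density can place positive mass on such lines only if there are uncountably many of them. The corresponding means near the peak would then have to vary, and the Sender would gain by merging them.

### 3.2 The lower bound

**Definition 2.** Affinely independent interior points $x^1,\dots,x^m$, with $m\ge2$, form a *strict bridge of size $m$ and index $k$* if:

1. they have a common tangent plane $\ell$, and $v<\ell$ on the rest of their convex hull;
2. some $k$-dimensional subspace $E$ contains all $x^i-x^j$, and each $\nabla^2v(x^i)$ is negative definite on $E$ and has $N-k$ positive eigenvalues.

Any two points of a strict bridge form a strict bridge of the same index, and in particular a bridge.

**Theorem 2 (Unavoidable overlap).** *Suppose that $v\in C^2(X)$ has a strict bridge of size $m$ and index $k$. Then, for every prior in some non-empty open set, every optimal signal has $m$ overlapping pools of dimension $k$. For these priors, no convex-partitional signal is optimal.*

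*Proof.* See Appendix A.3.

The proof extends the bridge to a family of $k$-dimensional leaves that fill an open set. It then builds a prior under which $m$ means must be induced from each leaf.

The difficulty is robustness. When $k<N$, a perturbed prior might let the $m$ kinds of means use different, finely interlaced leaves. We exclude this by a volume count. The slopes of the price generated by each kind of mean nearly fill the same ball in $\mathbb R^{N-k}$. Some slope is therefore generated by all $m$ kinds, which forces their pools to overlap.

## 4 The value of convex partitions

We now allow any continuous objective. If $U\subset X$ is open and convex, and $\ell$ is affine with $\ell\ge v$ on $U$, call $C=\{x\in U:v(x)=\ell(x)\}$ a *contact set*. Define
$$d(v)=\sup\{\ell(c)-v(c):\ (U,\ell,C)\text{ as above},\ c\in\operatorname{conv}C\},$$
with $d(v)=0$ if all contact sets are empty. Thus $d(v)=0$ exactly when all contact sets are convex. Say that $v$ has *twin peaks* if some contact set consists of exactly two points.

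**Theorem 3 (Loss of value).** *Let $v$ be continuous.*

1. *For every prior $\mu$, the supremum of payoffs from finite convex partitions is at least $\widehat V(\mu)-d(v)$.*
2. *If $v$ has twin peaks, there are $\kappa>0$ and a non-empty open set of priors on which every convex-partitional signal earns at most $\widehat V(\mu)-\kappa$.*
3. *Suppose that, for each affine $\ell$, all interior local maxima of $v-\ell$ are strict. Then convex partitions approach the value for every prior if and only if $v$ has no twin peaks.*

*Proof.* See Appendix A.4.

Part 3 is a multi-dimensional counterpart of the affine-closure theorem of Dworczak and Martini (2019). Chen et al. (2026) show that, with a fixed number of messages (at least $N+1$) and non-negative payoffs, convex partitions guarantee the fraction $1/(N+1)$ of the value and no more. Part 1 shows that, with an unrestricted number of messages, a single direction of convexity eliminates the loss.

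**Corollary 1.** *If $v$ is continuous and convex along every line in one fixed direction, then finite convex partitions approach the value for every prior.*

*Proof.* Let $u$ be the direction. The objective $v(x)+\varepsilon(u\cdot x)^2$ has only empty contact sets. Apply part 1 and let $\varepsilon\downarrow0$. ∎

## 5 Classification

An arbitrarily small polynomial perturbation turns any bridge into a strict one. The gap between the preceding positive and negative results is therefore nowhere dense.

**Theorem 4 (Generic classification).** *Let $2\le r\le\infty$. There is an open and dense subset of $C^r(X)$ on which exactly one of the following holds.*

- **(I)** *There is no bridge. For every prior, the optimal signal is unique and convex-partitional.*
- **(II)** *There is a strict bridge, but none of index $N$. Finite convex partitions approach the value for every prior. On a non-empty open set of priors, no convex-partitional signal attains it.*
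- **(III)** *There is a strict bridge of index $N$. On a non-empty open set of priors, payoffs from convex-partitional signals are bounded away from the value.*

*Proof.* See Appendix A.5.

For these objectives, the hypothesis of Theorem 1 cannot be weakened. This remains true if one gives up uniqueness and considers only smooth, strictly positive densities.

## 6 Application: three families of objectives

We first show that the condition of DK is not necessary under priors with a density.

**Proposition 1.** *Let $N\ge2$. There is a non-empty open subset of $C^3(X)$ whose elements have a bitangent but no bridge.*

*Proof.* The claim is invariant under affine changes of coordinates. Assume that $\pm e_1\in\operatorname{int}X$, and let $X_\eta$ be the image of $X$ when coordinates $2,\dots,N$ are multiplied by $\eta>0$. Put
$$v(x)=-(x_1^2-1)^2+x_1x_2^2+x_2^3+\sum_{j\ge3}x_j^2 .$$
On the first axis, $\nabla^2v=\operatorname{diag}(4-12x_1^2,\,2x_1,\,2,\dots,2)$. The points $\pm e_1$ form a bitangent, which survives small perturbations by Lemma 4 in Appendix A.5.

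We claim that, for small $\eta$, no $w$ with $\|w-v\|_{C^3(X_\eta)}<\eta$ has a bridge. Otherwise, take bridges $(x_\eta,y_\eta,E_\eta)$ along a sequence $\eta\to0$. We may assume that their endpoints converge to points $x,y$ on the first axis.

If $x\ne y$, then $\{x,y\}=\{\pm e_1\}$, because $-(t^2-1)^2$ has only one double tangent. The Hessian near $-e_1$ has two negative eigenvalues, so $\dim E_\eta\ge2$. The Hessian near $e_1$ has $N-1$ positive eigenvalues, so $\dim E_\eta\le1$. This is a contradiction.

If $x=y$, let $e$ be a limit of the unit vectors along $y_\eta-x_\eta$. Equality of gradients gives $\nabla^2v(x)e=0$. Along the segment, $w$ minus its tangent plane has two double zeros, so Rolle's theorem gives $\partial_e^3v(x)=0$. But on the axis the Hessian is singular only at $x_1=\pm1/\sqrt3$ and at $x_1=0$. Its kernels there are spanned by $e_1$ and $e_2$, respectively, and the third derivatives in those directions are $-24x_1\neq0$ and $6$. ∎

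Next, suppose that a public signal reaches $N$ audiences, each interested in one coordinate. Call a continuous function *S-shaped* if it is strictly convex below a threshold and concave above it. With a single S-shaped audience, it is optimal to reveal low states and pool high ones (Kolotilin, Mylovanov, and Zapechelnyuk, 2022).

**Proposition 2.** *If $v(x)=\sum_jv_j(x_j)$ with each $v_j$ S-shaped, then finite convex partitions approach the value for every prior. With two identical audiences, all convex partitions can nevertheless be suboptimal on an open set of priors.*

*Proof.* Every coordinate of a contact point is at or above its threshold. On that orthant $v$ is concave, so contact sets are convex and $d(v)=0$.

For the second claim, take $X=[-\frac12,\frac32]^2$ and the increasing S-shaped payoff
$$v_1(t)=v_2(t)=2t+\tfrac12t^2-\tfrac14t^4 .$$
The plane $\ell(x)=2x_1+2x_2+\frac14$ is tangent at $(1,0)$ and $(0,1)$, and $(v-\ell)(t,1-t)=-\frac12t^2(1-t)^2$. The two Hessians are $\operatorname{diag}(-2,1)$ and $\operatorname{diag}(1,-2)$, and both are negative in the direction $(1,-1)$. This is a strict bridge of index 1, so Theorem 2 applies. ∎

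Finally, DK suggest after their Theorem 8 that $N+1$ means per pooling region might suffice. Kleiner et al. (2025) establish such a bound for finitely supported extreme points. Wang (2026) obtains $k+1$ on $k$-dimensional irreducible components whose boundaries are negligible. The next result shows that $k+1$ means can be robustly needed, for every $k$.

**Proposition 3.** *For each $1\le k\le N$, there is a non-empty open subset of $C^2(X)$ whose elements have a strict bridge of size $k+1$ and index $k$. If $k<N$, its elements also satisfy $d(v)=0$.*

*Proof.* Write $x=(s,z)\in\mathbb R^k\times\mathbb R^{N-k}$, with the origin interior to $X$. Choose affinely independent interior points $(s^i,0)$, $i\le k+1$. They form a strict bridge for
$$v(s,z)=|z|^2-\prod_{i=1}^{k+1}|s-s^i|^2,$$
and Lemma 4 gives openness. If $k<N$, nearby objectives are strictly convex in $z$, so their contact sets are empty. ∎

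Thus, when $N\ge2$ and $r\ge3$, each case of Theorem 4 holds on a non-empty open set of objectives.

## 7 Concluding remarks

**Degenerate objectives.** We do not classify the nowhere dense set omitted from Theorem 4. Some exception is needed: an affine objective has bridges, yet every convex partition is optimal.

**Restricted priors.** The priors in Theorem 2 put most of their mass near a few points. Our lower bound does not address narrower classes, such as log-concave priors.

## A Appendix: Proofs

### A.1 Preliminaries

A *face* of a price $p$ is a non-empty set $\{\omega\in X:p(\omega)=\ell(\omega)\}$, where $\ell\le p$ is affine. Distinct faces have disjoint relative interiors. We use two published results.

**(A)** A convex function $f$ on an open convex subset of $\mathbb R^b$ has a second-order expansion almost everywhere (Alexandrov's theorem). For every compact set $R$ of such points,
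$$\int_R\det\nabla^2f\le|\nabla f(R)|,$$
because $\det\nabla^2f$ is the density of the absolutely continuous part of the Monge–Ampère measure (McCann, 1997, Section 4).

**(L)** The union of the relative boundaries of the faces of $p$ is Lebesgue-null. This is Theorem 1 of Larman (1971), applied to the truncated epigraph, as in DK.

Call an interior state $\omega$ *regular* if $p$ has a second-order expansion there and $\omega\in\operatorname{ri}\Gamma(\omega)$, where $\Gamma(\omega)$ is the unique face containing it. Almost every state is regular. At a regular state, the directions of $\Gamma(\omega)$ lie in $\ker\nabla^2p(\omega)$.

We also use the fact that the mean of a probability measure concentrated on a bounded convex subset of $\mathbb R^N$ belongs to that set.

For the next two lemmas, let $v\in C^2(X)$, let $p$ be a price for $\mu$, and put
$$S=\{x\in\operatorname{int}X:p(x)=v(x)\}.$$
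For $x\in S$, convexity of $p$ and $p\ge v$ give $\ell_x\le p$. Write $\Gamma_x=\{p=\ell_x\}$. Part (a) below is DK's complementary slackness combined with (L).

**Lemma 1.**

*(a) Under an optimal signal, almost every mean $x$ lies in $S\cap\operatorname{ri}\Gamma_x$, and $\pi(\cdot|x)$ is concentrated on regular states with $\Gamma(\omega)=\Gamma_x$.*

*(b) Let $\omega$ be regular, and let $x=(1-t)\omega+t\omega'\in S$ with $\omega'\in\Gamma(\omega)$ and $0\le t<1$. Then $\ell_x$ is the tangent plane of $p$ at $\omega$, and $\nabla^2p(\omega)\succeq(1-t)\nabla^2v(x)$.*

*Proof.* (a) States are interior almost surely, and hence so are means. Equality in $\int v\,d\pi_X\le\int p\,d\pi_X\le\int p\,d\mu$ gives $x\in S$ and $\mathbb E[p(\omega)-\ell_x(\omega)]=0$. Thus $\omega\in\Gamma_x$ almost surely. Regularity gives $\Gamma(\omega)=\Gamma_x$ and $\omega\in\operatorname{ri}\Gamma_x$. Taking conditional means gives $x\in\operatorname{ri}\Gamma_x$.

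(b) Let $\ell$ be the tangent plane of $p$ at $\omega$. For small $h$, convexity gives
$$(v-\ell)(x+(1-t)h)\le(1-t)(p-\ell)(\omega+h)=\tfrac{1-t}2\nabla^2p(\omega)[h]+o(|h|^2).$$
The left side vanishes at $h=0$. Comparing first- and second-order terms proves both claims. ∎

**Lemma 2.** *For almost every regular $\omega$, and every $x\in S$ with $\nabla v(x)=\nabla p(\omega)$, the matrix $\nabla^2v(x)$ has at most $\dim\ker\nabla^2p(\omega)$ negative eigenvalues.*

The first half of the proof follows the idea of Malamud and Schrimpf (2021) that monotonicity bounds the dimension of the set of means.

*Proof.* Fix $1\le j\le N$. Let $S_j$ be the $\sigma$-compact set of points in $S$ at which $\nabla^2v$ has at least $j$ negative eigenvalues. Given $x_0\in S_j$, choose a $j$-dimensional subspace $F$ on which $\nabla^2v(x_0)$ is negative definite, and let $P$ be the projection onto $F^\perp$. There are $\alpha>0$ and a ball $U$ around $x_0$ such that $\nabla^2v[h]<0$ throughout $U$ whenever $|Ph|<\alpha|h|$.

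On $S$, the gradient of $v$ is a subgradient of $p$, so $(\nabla v(x)-\nabla v(x'))\cdot(x-x')\ge0$. Consequently, $|P(x-x')|\ge\alpha|x-x'|$ for $x,x'\in S\cap U$. It follows that $Z=\nabla v(S_j)$ is covered by countably many Lipschitz images of subsets of $\mathbb R^{N-j}$. Its projection onto any $b=N-j+1$ coordinates is therefore null.

Suppose that $\nabla p\in Z$ and $\operatorname{rank}\nabla^2p\ge b$ on a set of positive measure. Since $\nabla^2p\succeq0$, one fixed principal $b\times b$ minor is positive on a compact subset of positive measure. By Fubini's theorem, some slice of this subset in those $b$ coordinates has positive measure. Applying (A) to the restriction of $p$ shows that the projection of $Z$ is not null, a contradiction. Hence $\dim\ker\nabla^2p\ge j$ almost everywhere on $\{\nabla p\in Z\}$. ∎

### A.2 Proof of Theorem 1

Fix a prior and a price. Let $\omega$ be a regular state satisfying Lemma 2, and suppose that $S\cap\operatorname{ri}\Gamma(\omega)$ contains distinct points $x,y$.

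Both can be written as in Lemma 1(b), so $\ell_x=\ell_y$. The face contains an open segment through $x$ and $y$, on which $v\le p=\ell_x$. The subspace $E=\ker\nabla^2p(\omega)$ contains $y-x$. Both Hessians are negative semidefinite on $E$ by Lemma 1(b), and have at most $\dim E$ negative eigenvalues by Lemma 2. Thus $x,y$ form a bridge, contrary to the hypothesis.

Now define $\chi$. Whenever the relative interior of a face contains exactly one point of $S$, send that relative interior to that point. Send every other state to itself. The level sets of $\chi$ are convex. By Lemma 1(a) and the preceding paragraph, every optimal signal satisfies $x=\chi(\omega)$ almost surely. ∎

### A.3 Proof of Theorem 2

Subtract the common tangent plane from $v$. Choose coordinates $(s,z)\in\mathbb R^k\times\mathbb R^n$, with $n=N-k$, in which $E=\mathbb R^k\times\{0\}$ and $x^i=(s^i,0)$. Let $A_i=\nabla^2v(x^i)$, and define its Schur complement by
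$$\Sigma_i[\zeta]=\max_{e\in E}A_i[(0,\zeta)+e].$$
The signature assumption makes $\Sigma_i$ positive definite. Its inverse is the lower right block of $A_i^{-1}$. When $n=0$, the variables $z$ and $\theta$ below are absent and Step 5 is unnecessary.

**Step 1: A family of leaves.** Let $\xi_i$ be the local inverse of $\nabla v$ with $\xi_i(0)=x^i$, and put $c_i(g)=g\cdot\xi_i(g)-v(\xi_i(g))$. Then $\nabla c_i=\xi_i$, so $c_i$ is $C^2$ and
$$c_i(g)=g\cdot x^i+\tfrac12A_i^{-1}[g]+o(|g|^2).\tag{1}$$
Write $g=(\gamma,\theta)\in\mathbb R^k\times\mathbb R^n$. At zero, the functions $c_i-c_1$, $i\ge2$, have linearly independent gradients $(s^i-s^1,0)$. The implicit function theorem gives a $C^2$ map $\gamma(\theta)$ into the span of the $s^i-s^1$, with $\gamma(0)=0$ and $D\gamma(0)=0$, such that all $c_i(\gamma(\theta),\theta)$ have a common value $c(\theta)$.

Define
$$\phi(s,\theta)=c(\theta)-\gamma(\theta)\cdot s,\qquad \ell^\theta(s,z)=\theta\cdot z-\phi(s,\theta),\qquad \Phi(s,\theta)=(s,\nabla_\theta\phi(s,\theta)).$$
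The plane $\ell^\theta$ is tangent to $v$ at each $x^i_\theta=\xi_i(\gamma(\theta),\theta)$. Let $s^i_\theta$ be the $s$-coordinate of this point. Differentiating $c(\theta)=c_i(\gamma(\theta),\theta)$ gives $x^i_\theta=\Phi(s^i_\theta,\theta)$. The map $\Phi$ is affine in $s$, and $\Phi(s,0)=(s,0)$.

By (1), $\nabla^2_\theta\phi(s^i,0)=\Sigma_i^{-1}$. Since $\phi$ is affine in $s$, the matrix $\nabla^2_\theta\phi(s,0)$ is positive definite on $\operatorname{conv}\{s^i\}$. Choose a compact convex neighborhood $Q$ of this hull on which it remains positive definite, with $Q\times\{0\}\subset\operatorname{int}X$ and $v(s,0)<0$ on $Q$ except at the $s^i$.

Next choose a small closed ball $B$ around $0\in\mathbb R^n$ so that $\nabla_\theta^2\phi\succ0$ on $Q\times B$ and $\Phi(Q\times B)\subset\operatorname{int}X$. As $\theta\to0$, the function $s\mapsto(v-\ell^\theta)(\Phi(s,\theta))$ converges to $v(\cdot,0)$ in $C^2(Q)$. It vanishes, with its gradient, at each $s^i_\theta$. After shrinking $B$, it is strictly concave on fixed balls around the $s^i$ and negative outside them. It is therefore negative except at the $s^i_\theta$.

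Let $q=\max_{\theta\in B}\ell^\theta$, a convex function. At $\Phi(s,\theta)$, the unique maximizer is $\theta$, by strict convexity of $\phi(s,\cdot)$. The map $\Phi$ is a diffeomorphism from $\operatorname{int}Q\times\operatorname{int}B$ onto an open set $O$, and
$$v\le q\text{ on }O,\text{ with equality exactly at the points }x^i_\theta.\tag{2}$$

**Step 2: The reference prior.** Fix $\eta\in(0,1)$ with $(1-\eta)^{n+2}>1-1/m$. We choose $\delta<\eta/2$ small, then $\rho$ small given $\delta$, and then $\varepsilon<\rho$ small given $\rho$. Constants in $O(\cdot)$ do not depend on these three numbers.

Extend $s^1,\dots,s^m$ to affinely independent points $s^1,\dots,s^{k+1}\in\operatorname{int}Q$, with centroid $\bar s$. Define $a^j\in\operatorname{int}Q$ by $s^j=(1-\delta)a^j+\delta\bar s$. The barycentric coordinates $\lambda_j$ relative to the $a^j$ satisfy
$$\lambda_j(s^i)=(1-\delta)\mathbf 1_{i=j}+\frac{\delta}{k+1}.$$
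Let $B_j\subset\mathbb R^k$ and $G\subset\mathbb R^n$ be the closed balls of radius $\rho$ around $a^j$ and $0$. Put $K_j=\Phi(B_j\times G)$ and $K=\bigcup_jK_j$. For small $\rho$, we have $\operatorname{conv}K\subset O$.

Draw $\theta\in G$ and $i\in\{1,\dots,m\}$ uniformly and independently. Draw $j$ with probability $\lambda_j(s^i_\theta)>0$, and then draw $s$ uniformly from $B_j$. Let $\mu_*$ be the law of $\omega=\Phi(s,\theta)$. It has a density, whose value on $K_i$, for $i\le m$, is
$$\frac{\sum_{h\le m}\lambda_i(s^h_\theta)}{m|G||B_i|\det\nabla^2_\theta\phi(s,\theta)}\le\frac{\det\Sigma_i}{(1-\eta)\,m|G||B_i|}.\tag{3}$$
The inequality holds for small $\delta$ and $\rho$, since the numerator on the left tends to $1$ and $\nabla_\theta^2\phi$ tends to $\Sigma_i^{-1}$.

Revealing $(\theta,i)$ induces the mean $x^i_\theta$ and earns $\int q\,d\mu_*$. By (2) and Jensen's inequality, this is optimal. Let $\nu_*$ be the resulting law of means.

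Every optimal signal for $\mu_*$ has this law of means. Indeed, optimality forces $x=x^h_{\theta'}$ for some $(h,\theta')$, and $q(\omega)=\ell^{\theta'}(\omega)$. Hence $\theta'=\theta$, so $\theta$ is a function of $x$ and
$$\mathbb E[x|\theta]=\mathbb E[\omega|\theta]=\frac1m\sum_ix^i_\theta .$$
Affine independence then forces equal conditional weights on the $x^i_\theta$.

**Step 3: Pools under nearby priors.** As $\mu\to\mu_*$, weak limits of optimal signals for $\mu$ are optimal for $\mu_*$, by continuity of $\widehat V$. Their laws of means therefore converge to $\nu_*$.

Given such a signal $\pi$, say that $x$ has *type $i$* if

- $\pi(\cdot|x)$ has mean $x$ and $\pi(K|x)>1-\varepsilon$, and
- $x$ is at distance less than $\varepsilon$ from $\{x^i_\theta:\theta\in G\}$.

Since $\mu(K)\to1$, the probability of each type tends to $1/m$.

If $x$ has type $i$, then $|x-x^i|=O(\rho)$. Taking the conditional expectation of the affine function $\lambda_j$ gives
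$$\pi(K_j|x)=(1-\delta)\mathbf 1_{i=j}+\frac{\delta}{k+1}+O(\rho).\tag{4}$$
This is positive for every $j$, and exceeds $1-\delta$ for $j=i$. The posterior's support thus contains a point within $O(\rho)$ of each $(a^j,0)$. These points span a $k$-simplex $T_x$. The $s$-projection of $\operatorname{ri}T_x$ contains a fixed ball $B_0$ around $\bar s$.

**Step 4: Curvature of the price.** Fix $\mu$ sufficiently close to $\mu_*$, an optimal signal $\pi$, a price $p$, and any set of full $\pi_X$-measure. From now on, consider only means in that set that satisfy Lemma 1(a).

Let $x$ have type $i$, and let $E_x$ be the space of directions of $\Gamma_x$. Since $x\in\operatorname{ri}\Gamma_x$ and $v\le\ell_x$ on $\Gamma_x$, the matrix $\nabla^2v(x)$ is negative semidefinite on $E_x$. It has $n$ positive eigenvalues, so $\dim E_x\le k$. Because $T_x\subset\Gamma_x$, these two sets have the same affine hull. That hull is a graph over $s$ with slope $O(\rho)$. In particular, $P_x$ has dimension $k$ and contains $\operatorname{ri}T_x$.

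Take a regular $\omega\in K_i$ with $\Gamma(\omega)=\Gamma_x$. The point $\omega'=(x-(1-\delta)\omega)/\delta$ lies in this affine hull and has $s$-coordinate $\bar s+O(\rho/\delta)\in B_0$. Thus $\omega'\in\Gamma_x$. By Lemma 1(b), for all $e\in E_x$,
$$\nabla_z^2p(\omega)[\zeta]=\nabla^2p(\omega)[(0,\zeta)+e]\ge(1-\delta)\nabla^2v(x)[(0,\zeta)+e].$$
Maximize over $e$. Since $(x,E_x)$ is within $O(\rho)$ of $(x^i,E)$, continuity of the Schur complement gives
$$\nabla_z^2p(\omega)\succeq(1-\eta)\Sigma_i.\tag{5}$$

**Step 5: Counting slopes.** By (4), the pairs $(x,\omega)$ considered in Step 4 for type $i$ have probability greater than $(1-2\delta)/m$. Choose a compact set of such pairs with the same property, and let $R_i$ be its projection on states. Since $\mu$ is close to $\mu_*$, we have $\mu_*(R_i)\ge(1-\eta)/m$.

Let $\Theta_i=\nabla_zp(R_i)$. For these pairs $\nabla_zp(\omega)=\nabla_zv(x)$, and also $\nabla_zv(x^i_\theta)=\theta$. So every $\Theta_i$ is a compact subset of one ball $G'$ of radius $\rho+O(\varepsilon)$.

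Apply (A) and (5) to each slice of $R_i$ with $s$ fixed, and integrate over $s\in B_i$:
$$(1-\eta)^n\det\Sigma_i\,|R_i|\le|B_i||\Theta_i|.$$
Together with (3) and the lower bound on $\mu_*(R_i)$, this gives
$$|\Theta_i|\ge(1-\eta)^{n+2}|G|>(1-1/m)|G'|$$
for small $\varepsilon$. Hence the sets $\Theta_1,\dots,\Theta_m$ have a common point.

**Step 6: Overlap.** We obtain distinct means $y^1,\dots,y^m$, one of each type, with the same $\nabla_zv(y^i)$. If $n=0$, take any mean of each type.

The affine function $\ell_{y^i}-\ell_{y^j}$ depends only on $s$. It is non-negative on $\Gamma_{y^i}$ and non-positive on $\Gamma_{y^j}$. The projections of both faces contain $B_0$, so the function vanishes identically. Thus all $m$ faces coincide, and the point of this face above $\bar s$ belongs to all $m$ pools. ∎

### A.4 Proof of Theorem 3

The next lemma shows that convex cells can imitate a finite signal in all directions but one. It rests on the familiar fact that linear criteria are maximized by power diagrams (see Kleiner et al., 2025, and Whitmeyer, 2026).

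**Lemma 3.** *Let $\mu$ be a prior, $u$ a unit vector, and $P$ the projection onto $u^\perp$. Let $f_1,\dots,f_M\ge0$ be measurable with sum one, and put $b_i=\int(1,P\omega)f_i\,d\mu$. There are partitions of $\mathbb R^N$ into convex, possibly empty, sets $C_1,\dots,C_M$ for which all $\int_{C_i}(1,P\omega)\,d\mu$ are arbitrarily close to $b_i$.*

*Proof.* For $\Lambda>0$, maximize
$$\sum_i i\int(u\cdot\omega)h_i\,d\mu-\Lambda\sum_i\Big|\int(1,P\omega)h_i\,d\mu-b_i\Big|^2$$
over measurable $h_i\ge0$ with sum one. A maximizer exists by weak-star compactness. By the first-order condition, it also maximizes $\sum_i\int\alpha_ih_i\,d\mu$, where $\alpha_i$ is affine with slope $i$ in the direction $u$.

The $\alpha_i$ are distinct, so ties are null. Hence $h_i=\mathbf 1_{C_i}$ almost everywhere, where $C_i$ is the convex set on which $\alpha_i$ is largest, with ties assigned to the lowest index. Comparison with $h=f$ bounds the sum of squared errors by a constant times $1/\Lambda$. ∎

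**Part 1.** Fix $w>0$, and let $\operatorname{osc}(w)=\max\{|v(x)-v(y)|:|x-y|\le w\}$.

*Reduction to finitely many faces.* Approximate $v$ uniformly within $\varepsilon$ by
$$v_\varepsilon(x)=\max_i\{v(y_i)-L|x-y_i|\},$$
using a large $L$ and a fine finite net $\{y_i\}$. Each term is concave. Merging the means at which the same term is the first to attain the maximum cannot lower the payoff. So $v_\varepsilon$ has an optimal signal with finitely many means.

Take a price $p$ for $v_\varepsilon$ and a supporting plane of $p$ at each of these means. List the distinct planes as $\ell_j$, and put $F_j=\{p=\ell_j\}$. By optimality, $v_\varepsilon=\ell_j$ at each mean assigned to $\ell_j$, and the posterior at that mean is concentrated on $F_j$.

The faces $F_j$ thus carry all of $\mu$ and overlap in null sets, so the signal reveals $j$. If $c_j$ is the mean of $\mu$ on $F_j$, then
$$\sum_j\mu(F_j)\ell_j(c_j)\ge\widehat V(\mu)-\varepsilon,\qquad|\ell_j(c_j)|\le\|v\|_\infty+\varepsilon.\tag{6}$$
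Up to $\mu$-null sets, the $F_j$ are the cells of the convex partition of $X$ according to the largest $\ell_j$. We may therefore subdivide each face separately.

*Thin faces.* Suppose that $F_j$ lies in a slab of width $w$ with normal $u$. Apply Lemma 3 to $\mu(\cdot|F_j)$ and the conditional signal. Probabilities and projected means are reproduced as closely as desired. The $u$-coordinate of each mean changes by at most $w$. So some finite convex partition earns at least $\ell_j(c_j)-2\varepsilon-\operatorname{osc}(w)$ conditional on $F_j$.

*Thick faces.* Pool each remaining face completely. Relative to (6), the loss is
$$\sum_{j\text{ thick}}\mu(F_j)\big(\ell_j(c_j)-v(c_j)\big).\tag{7}$$
The volume of a thick face is bounded below independently of $\varepsilon$. Otherwise, Blaschke's selection theorem would give a sequence of thick faces converging to a subset of a hyperplane. The number of thick faces is therefore bounded. Let $\varepsilon\to0$ along a subsequence on which this number is constant and each thick face converges in the Hausdorff metric.

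Consider one limit $F$. The indicators of $F_j$ converge to that of $F$ outside the null set $\partial F$. If $\mu(F)=0$, the corresponding term in (7) tends to zero, by (6).

Otherwise, pass to a subsequence on which the conditional signals converge to a signal for $\mu(\cdot|F)$. Its means lie almost surely in $U=\operatorname{int}F$, and their average is $c=\lim c_j\in U$. The functions $\ell_j$ are bounded below on a ball around $c$, and $\ell_j(c_j)$ is bounded. Hence a further subsequence converges to an affine $\ell$ with $\ell\ge v$ on $U$.

Since $|\ell_j-v|\le\varepsilon$ at the induced means, the limiting means lie in the contact set of $(U,\ell)$. So $c$ lies in the convex hull of that set, and the term in (7) has limit at most $\mu(F)d(v)$.

Summing over faces, the supremum over finite convex partitions is at least $\widehat V(\mu)-d(v)-\operatorname{osc}(w)$. Let $w\to0$.

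**Part 2.** Let $x^1,x^2$ be twin peaks for $(U,\ell)$, and normalize $\ell=0$. Construct $\mu_*$ as in Step 2 of Appendix A.3, with $m=2$, $k=N$, $q=0$, and $U$ in place of $O$ and $\operatorname{int}Q$. Every optimal signal for $\mu_*$ puts probability $1/2$ on each peak.

If the claim fails, there are priors converging to $\mu_*$ and convex-partitional signals whose losses tend to zero. Weak limits of these signals are optimal for $\mu_*$. The calculation in Step 3, which uses no derivatives of $v$, then applies. Eventually both types have positive probability, and the pool of every mean of either type contains $\bar s$. This is impossible for a convex-partitional signal.

**Part 3.** Under the hypothesis, every contact set is discrete and relatively closed in $U$. If $d(v)>0$, some contact set contains two points, and the segment between them contains finitely many contact points. Take two consecutive ones, and shrink $U$ to a thin convex neighborhood of the segment joining them. This gives twin peaks. Parts 1 and 2 complete the proof. ∎

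### A.5 Proof of Theorem 4

**Lemma 4.** *Having a strict bridge of a given size and index is an open property in $C^2(X)$. The same holds if, in Definition 2, the requirement of $N-k$ positive eigenvalues is replaced by invertibility of the Hessians.*

*Proof.* Let $w\to v$ in $C^2$. The local inverses $\xi_i^w$ of $\nabla w$ exist on a fixed neighborhood of the common gradient $g_0$. The functions $c_i^w(g)=g\cdot\xi_i^w(g)-w(\xi_i^w(g))$ converge in $C^1$ to $c_i^v$.

The map $(c_i^v-c_1^v)_{i\ge2}$ vanishes at $g_0$, and its derivative there has the independent rows $x^i-x^1$. Its perturbation therefore has a zero $g^w\to g_0$. The points $\xi_i^w(g^w)\to x^i$ have a common tangent plane $\ell^w\to\ell$.

Choose $k$-dimensional subspaces $E^w\to E$ containing their differences. The Hessian conditions persist. Within a fixed distance of each new point, $w-\ell^w$ is strictly concave along $E^w$, so it is negative on that part of the new hull except at the point itself. It is negative on the rest of the hull by uniform convergence. ∎

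**Lemma 5.** *Let $x,y$ form a bridge with subspace $E$. Adding a polynomial of degree at most five, with arbitrarily small coefficients, makes it a strict bridge of index $k=\dim E$.*

*Proof.* Let $A=\nabla^2v(x)$. We first find an arbitrarily close $A'$ with $N-k$ positive eigenvalues such that $A'-A$ is negative definite on $E$.

Suppose that $A$ has fewer than $N-k$ positive eigenvalues. It has at most $k$ negative ones, so $\ker A\ne\{0\}$. Let $F_+$ and $F_-$ be the spans of its positive and negative eigenvectors.

- If some $u\in\ker A$ lies outside $E$, choose a linear functional $f$ vanishing on $E$ with $f(u)=1$. Add $\varepsilon f(h)^2$ to $A[h]$. The new form is positive definite on $F_+\oplus\mathbb Ru$.
- If $\ker A\subset E$, choose $0\ne u\in\ker A$ and $f\ne0$ vanishing on the proper subspace $E+F_+$. Add $2\varepsilon(u\cdot h)f(h)$. Since $f$ depends only on the $F_-$-component of $h$, completing the square in that component leaves a positive multiple of $(u\cdot h)^2$.

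Either operation adds one positive eigenvalue, adds no negative eigenvalue, and leaves the form on $E$ unchanged. Repeat until there are $N-k$ positive eigenvalues, and then subtract a sufficiently small multiple of the identity. This gives $A'$. Obtain $H'$ from $H=\nabla^2v(y)$ in the same way.

Let $\tau$ be affine with $\tau(x)=0$ and $\tau(y)=1$. Add to $v(\omega)$ the polynomial
$$\tfrac12(1-\tau(\omega))^3(A'-A)[\omega-x]+\tfrac12\tau(\omega)^3(H'-H)[\omega-y].$$
It preserves values and gradients at $x$ and $y$, changes the Hessians to $A'$ and $H'$, and is negative strictly between $x$ and $y$. ∎

To finish, let $\mathcal B\subset C^r(X)$ be the set of objectives with a strict bridge, and let $\mathcal B_N\subset\mathcal B$ be the set of those with one of index $N$. Both are open by Lemma 4. The complement of $\partial\mathcal B\cup\partial\mathcal B_N$ is therefore open and dense. Take $v$ in this complement.

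If $v\notin\mathcal B$, then $v$ is outside the closure of $\mathcal B$. It has no bridge by Lemma 5, and Theorem 1 gives (I).

If $v\in\mathcal B\setminus\mathcal B_N$, then $v$ is outside the closure of $\mathcal B_N$. Two points of a contact set would form a bridge with $E=\mathbb R^N$, which Lemma 5 rules out. Thus $d(v)=0$, and Theorems 2 and 3 give (II).

If $v\in\mathcal B_N$, any two points of the strict bridge are strict local maxima of $v-\ell$, with $v<\ell$ between them. They are twin peaks in a thin convex neighborhood of their segment, and Theorem 3 gives (III). ∎
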